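# Tight Cost–Blowup Tradeoffs for Postfiltered Window Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard approach to nearest neighbor search with window filters builds indices on subsets of the $N$ data points, covers each query window by a few of these subsets, and discards results outside the window. Engels et al. (2024) measure such a scheme by its *cost*, the total size of the indexed subsets, and its *blowup*, the factor by which a cover exceeds its window. We determine the minimum cost of covering every window by $k$ subsets with blowup $1+\varepsilon$, up to an absolute constant factor, for all $N$, $k$ and $\varepsilon$. The lower bound allows arbitrary subsets. For $N^{-1/2}\le\varepsilon\le1/2$ and $k\le\log(1/\varepsilon)$, the answer is

$$\Theta\left(\frac{\varepsilon^{-2/k}\,N\log N}{\min\{k,\ \log(1/\varepsilon)/k\}}\right).$$

For $k=1$ and fixed blowup $B$, we determine the coefficient of $N\ln N$ to within a factor of $4/3$. We also find its exact asymptotics at both extremes: it is $(3+o(1))/(B-1)^2$ as $B\to1$, and $1/(\ln B-\ln\ln B-1+o(1))$ as $B\to\infty$.

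## 1. Introduction

In window search, every data point has a numeric label, and a query asks for a near neighbor among the points whose labels lie in a given interval. Engels et al. (2024) solve this problem by building ordinary nearest neighbor indices on many label ranges. Their methods differ in how they cover a window:

- The $\beta$-Window Search Tree ($\beta$-WST) covers it exactly with $O(\beta\log_\beta N)$ ranges.
- Three Split uses three ranges, two of which may overshoot.
- Super Postfiltering uses one range that contains the window.

For the last method, they show that blowup $2\gamma$ is achievable at cost $N(2\log_\gamma N+1)$ for every $\gamma>1$ (their Theorem 5.7). They give no lower bound, and the theorem does not reach blowup $2$ or less.

Small blowup matters when labels are correlated with the vectors, as in their adversarial dataset. Postfiltering may then retrieve every indexed point outside the window before it finds a valid one. Blowup $1+\varepsilon$ limits the number of such points to $\varepsilon$ times the size of the window.

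In this work, we ask how far this entire family of methods can be improved. Our contributions are the following:

1. We prove a lower bound on the cost of one index per query, including its leading constant (Theorem 5.1). It is within a factor of $4/3$ of optimal for every fixed blowup $B$, and is asymptotically exact as $B\to1$ and as $B\to\infty$.
2. We deduce that the cost bound of Engels et al. can be improved by a factor tending to exactly $2$ as $B\to\infty$. At their experimental setting $B=4$, its leading term can be reduced by at most $19\%$.
3. We determine the full tradeoff between cost, blowup and the number $k$ of indices per query, up to an absolute constant (Theorem 5.4). In particular, for $1/N\le\varepsilon\le1/2$, blowup $1+\varepsilon$ at cost $O(N\log N)$ takes $\Theta(\log(1/\varepsilon))$ indices per query.
4. We show that this tradeoff is unchanged if the indexed sets need not be ranges, and even if a cover may miss an $\varepsilon$ fraction (at most half) of its window.

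Our lower bounds concern methods that cover windows by separately indexed sets. They do not bound the memory of data structures that share information between indices.

## 2. Related Work

**Window Search.** Building structures on a tree of label ranges goes back to Bentley (1979). Overlapping ranges that cover each query once with constant blowup were used in encrypted search by Demertzis et al. (2016). After Engels et al., Yang et al. (2025) studied the reciprocal of the blowup under the name *elastic factor*, and answered each window from two segment tree nodes with a constant elastic factor. We know of no earlier matching lower bound for the cost–blowup problem. Single-graph methods such as RNSG (Zou et al., 2026) lie outside our model.

**Exact Covers.** Covering every window exactly by $k$ disjoint ranges amounts to building a $k$-hop 1-spanner of $n=N+1$ evenly spaced points on a line. For $k\le\log n$, Bhore and Milenković (2025) show that the optimal lightness is $\Theta(kn^{2/k})$; see also Dinitz et al. (2008). This is the closest earlier result to Theorem 5.4, and it is the case of blowup $1$ with disjoint ranges. With positive blowup, the window sizes interact, and a new term appears in the answer.

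Our construction uses the familiar recursion from $k$ pieces to $k-2$ (Alon and Schieber, 1987; Bhore and Milenković, 2025). Bentley and Saxe (1980) prove binomial tradeoffs for dynamization that resemble Lemma 5.7. Andersson and Swanson (1997) prove a bound for layered partitions that resembles Lemma 5.6.

**Covering by Triangles.** If we view a window as a point in the plane, then the windows served by one range form a triangle. For blowup near $1$, nearby triangles are almost translates of one another. The thinnest covering of the plane by translates of a triangle has density $3/2$ (Fáry, 1950, for lattices; Januszewski, 2010, in general). This explains our constant $3$, and the optimal lattice underlies the staggered construction below. Our lower bound does not use these theorems and applies to every blowup.

*Table 1. Notation. We write $\log$ for $\log_2$.*

| Symbol | Definition |
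|---|---|
| $[N]$ | The points $1,\dots,N$ in label order, with $N\ge2$ |
| $R$ | Family of indexed subsets of $[N]$ |
| $k$ | Number of indices per query |
| $B=1+\varepsilon$ | Blowup |
| $L$ | $\max\{1,\log(1/\varepsilon)\}$ |
| $T$ | $\log(\varepsilon N)$ |
| $M(N,k,\varepsilon)$ | Minimum cost of a $(k,\varepsilon)$-cover |

## 3. Definitions

**Definition 3.1 (Window, Cost).** A *window*, or *range*, is a nonempty set $(a,b]=\{a+1,\dots,b\}\subseteq[N]$. The *cost* of a family $R$ of subsets of $[N]$ is $\mathsf{cost}(R)=\sum_{S\in R}|S|$.

**Definition 3.2 (Cover).** The family $R$ is a *$(k,\varepsilon)$-cover* if, for every window $W$, there are at most $k$ members of $R$ whose union contains $W$ and whose sizes sum to at most $(1+\varepsilon)|W|$. We call these members the *pieces* of $W$. We write $M(N,k,\varepsilon)$ for the minimum cost of a $(k,\varepsilon)$-cover.

For $k=1$ and families of ranges, this is Definition 5.5 of Engels et al., up to replacing $N$ by $N-1$.

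**Definition 3.3 (Loose Cover).** The family $R$ is a *loose $(k,\varepsilon)$-cover* if every window $W$ has at most $k$ pieces in $R$ whose union $U$ satisfies $|U\triangle W|\le\varepsilon|W|$ and $|U\cap W|\ge|W|/2$.

Every cover is a loose cover. Loose covers also model methods that scan the missed points by brute force.

## 4. Window Cover Algorithms

We describe three constructions. Each is defined on the integers and then intersected with $[N]$. To *round a window outward* to a grid is to take the smallest range that contains it and has both endpoints on the grid.

### 4.1 Layered Ranges

Fix $1<r<B$. For each power $y\le N$ of $r$ above a sufficiently large constant, index the ranges of size $\lfloor By\rfloor$ whose left endpoints are the nonnegative multiples of $\lfloor By\rfloor-\lceil ry\rceil$. These serve the windows with size in $[y,ry)$. Index all smaller windows individually. Up to rounding, the construction of Engels et al. is the choice $r=B/2$.

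### 4.2 Staggered Ranges

Let $\varepsilon$ be small and put $\eta=\sqrt\varepsilon$. For each power $y$ of $1+\eta$ with $\varepsilon^{-2}\le y\le N$, put $h=\lfloor\varepsilon y/3\rfloor$. Index every range $(ih,jh]$ such that

$$i+j\equiv0\pmod 3\qquad\text{and}\qquad y\le(j-i)h\le(1+\eta)y+3h.$$

These serve the windows with size in $[y,(1+\eta)y)$. Index all smaller windows individually.

### 4.3 Peeled Ranges

Let $1/N\le\varepsilon\le1/2$ and $k\le L$, and put $w=\lceil2L/k\rceil+6$. An *aligned block* of size $z$ is a range $(iz,(i+1)z]$. The *level* $F_x$ consists of the ranges whose endpoints are multiples of $2^x$ and that either

- have size at most $2^{x+w/2}$, or
- are a prefix or suffix of an aligned block of size $2^h$, for some $x\le h\le x+w$.

Let $\Lambda$ be the set of integers $x\ge0$ such that $k$ divides $(x\bmod w)$. Index $F_{y+iw}$ for all $y\in\Lambda\cap[0,T]$ and all integers $0\le i\le(k-1)/2$.

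A query rounds its window outward to a grid $2^y$ with $y\in\Lambda$. It then peels one piece off each end, passes to a grid $2^w$ times coarser, and repeats. Since $\Lambda$ is closed under adding $w$, windows of different sizes share levels.

## 5. Theoretical Analysis

All proofs are in Appendix A.

### 5.1 Analysis of One Index per Query

For $B>1$, let $c^-(B)$ and $c^+(B)$ be the lower and upper limits of $M(N,1,B-1)/(N\ln N)$ as $N\to\infty$. Define

$$\mu(B)=\max_{r\ge1}\Big(1-\frac rB\Big)\ln r,\qquad \kappa(B)=\max_{r\ge1}\Big(\ln r-\frac{r+1}{B}\ln\frac{r+1}2\Big).$$

**Theorem 5.1.** *For every $B>1$,*

$$\frac1{\kappa(B)}\le c^-(B)\le c^+(B)\le\frac1{\mu(B)}\le\frac43\cdot\frac1{\kappa(B)}.$$

*Moreover, for both $c=c^-$ and $c=c^+$,*

$$c(1+\varepsilon)=\frac{3+O(\sqrt\varepsilon)}{\varepsilon^2}\quad(\varepsilon\to0),\qquad \frac1{c(B)}=\ln B-\ln\ln B-1+o(1)\quad(B\to\infty).$$

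For the lower bound, we insert the ranges of a cover from smallest to largest and follow an entropy-like potential. The potential must grow by about $N\ln N$. The blowup condition limits its growth to about $\kappa(B)$ per unit of cost.

**Lemma 5.2.** *For every $B>1$, we have $c^-(B)\ge1/\kappa(B)$.*

**Lemma 5.3.** *Layered ranges give $c^+(B)\le1/\mu(B)$. Staggered ranges give $c^+(1+\varepsilon)\le(3+O(\sqrt\varepsilon))/\varepsilon^2$.*

### 5.2 Analysis of Several Indices per Query

In this section, all implied constants are absolute.

**Theorem 5.4.** *Let $N\ge2$, $k\ge1$ and $\varepsilon\ge1/N$.*

*(a) If $\varepsilon\le1/2$ and $k\le L$, then*

$$M(N,k,\varepsilon)=\Theta\left(N\varepsilon^{-2/k}\left(\min\Big\{\log(\varepsilon N),\frac{\log N}k\Big\}+\frac{k\log N}{L}\right)\right).$$

*(b) If $k\ge L$, then*

$$M(N,k,\varepsilon)=\Theta\left(N\left(1+\frac{\log N}{\log(2Bk/L)}\right)\right).$$

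*The upper bounds use only ranges. The lower bounds hold for loose covers by arbitrary sets.*

The two parts cover every case with $\varepsilon\ge1/N$. Smaller $\varepsilon$ gives nothing new: a $(k,1/N)$-cover is exact on every window except $[N]$, so

$$M(N,k,1/N)\le M(N,k,\varepsilon)\le M(N,k,1/N)+N\qquad(0\le\varepsilon\le1/N).$$

In particular, the cost of the $\beta$-WST is optimal, up to a constant factor, among exact covers with $O(\beta\log N)$ pieces.

For $\varepsilon\ge N^{-1/2}$, part (a) reduces to the formula in the abstract. Its two terms exchange dominance at $k\approx\sqrt L$, and they need different lower bound arguments. We prove the theorem from the following four lemmas.

**Lemma 5.5.** *The upper bounds of Theorem 5.4 are attained by families of ranges.*

**Lemma 5.6.** *Every loose $(k,\varepsilon)$-cover has cost $\Omega(N(1+\log N/\log(2kB)))$.*

The next lemma uses random sampling to remove the errors of a loose cover, and then applies a set-pair inequality.

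**Lemma 5.7.** *Let $1/N\le\varepsilon\le1/80$, and let $s\ge0$ be the least integer with $\binom{s+k}k\ge(60\varepsilon)^{-2}$. Every loose $(k,\varepsilon)$-cover has cost $\Omega(sN\log N/\log(2k/\varepsilon))$.*

Lemma 5.7 allows a single indexed set to help with windows at about $L$ different scales. The last lemma shows that, when $k$ is small, a set can effectively help at only $O(k)$ scales.

**Lemma 5.8.** *If $k\le L/16$ and $T\ge8$, then every loose $(k,\varepsilon)$-cover has cost $\Omega(N\varepsilon^{-2/k}\min\{T,(\log N)/k\})$.*

## 6. Numerical Comparison

Table 2 evaluates Theorem 5.1. At $B=4$, no choice of indexed sets has a leading term below $81\%$ of that of Engels et al. As $B\to\infty$, the ratio of their leading term to the optimum tends to $2$.

*Table 2. Coefficient of $N\log_2N$ in the cost, for one index per query. Lower bounds are rounded down and upper bounds are rounded up.*

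| Blowup $B$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Engels et al. | N/A | 2 | 1 | 0.67 |
| Layered ranges | 6.79 | 1.96 | 0.99 | 0.62 |
| Lower bound | 5.37 | 1.62 | 0.85 | 0.55 |

## 7. Conclusion

We determined, up to an absolute constant, the cost of covering all windows with a given blowup and a given number of indices per query. For one index per query, we also found the leading constant at both extremes of the blowup. The exact constant for intermediate blowups remains open, as does the leading constant for $k\ge2$.

## References

Alon, N. and Schieber, B. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

Andersson, A. and Swanson, K. On the difficulty of range searching. *Computational Geometry*, 8(3):115–122, 1997.

Bentley, J. L. Decomposable searching problems. *Information Processing Letters*, 8(5), 1979.

Bentley, J. L. and Saxe, J. B. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1(4), 1980.

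Bhore, S. and Milenković, L. Light spanners with small hop-diameter. arXiv:2505.04536, 2025.

Demertzis, I., Papadopoulos, S., Papapetrou, O., Deligiannakis, A., and Garofalakis, M. Practical private range search revisited. In *SIGMOD*, 2016.

Dinitz, Y., Elkin, M., and Solomon, S. Shallow, low, and light trees, and tight lower bounds for Euclidean spanners. arXiv:0801.3581, 2008.

Engels, J., Landrum, B., Yu, S., Dhulipala, L., and Shun, J. Approximate nearest neighbor search with window filters. In *ICML*, 2024. arXiv:2402.00943.

Fáry, I. Sur la densité des réseaux de domaines convexes. *Bulletin de la Société Mathématique de France*, 78, 1950.

Frankl, P. An extremal problem for two families of sets. *European Journal of Combinatorics*, 3, 1982.

Januszewski, J. Covering the plane with translates of a triangle. *Discrete & Computational Geometry*, 43, 2010.

Kalai, G. Intersection patterns of convex sets. *Israel Journal of Mathematics*, 48, 1984.

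Yang, M., Li, W., Shen, Z., Xiao, C., and Wang, W. ESG: Elastic graphs for range-filtering approximate $k$-nearest neighbor search. arXiv:2504.04018, 2025.

Zou, Z., Yin, Z., Li, R.-H., Qin, H., Dai, Q., and Wang, G. RNSG: A range-aware graph index for efficient range-filtered approximate nearest neighbor search. arXiv:2603.12913, 2026.

## A. Proofs

### A.1 Proof of Lemma 5.2

The function maximized in the definition of $\kappa(B)$ is strictly concave. Its maximizer $r\in(1,B)$ satisfies

$$B=r\Big(1+\ln\frac{r+1}2\Big),\qquad \kappa(B)=\ln r-1-\frac1r+\frac{r+1}B.\tag{1}$$

In particular, $\kappa$ is positive and continuous.

Let $R$ be a $(1,B-1)$-cover. Splitting each set into its maximal runs of consecutive points preserves the cover and does not increase the cost. We may therefore assume that $R$ consists of ranges. Fix $B'>B$. By continuity, it suffices to prove that $\kappa(B')\,\mathsf{cost}(R)\ge N\ln N-O(N)$, where the implied constant may depend on $B$ and $B'$.

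**Two inequalities.** Let $r$ be the maximizer for $B'$, and put

$$u=\frac{r+1}{2B'},\qquad v=\frac1r,\qquad\lambda=\ln\frac uv,\qquad f(x)=x\Big(1+\ln\frac ux\Big),\quad f(0)=0.$$

The function $f$ is concave and has maximum $u$. By (1), $f(1/B')=v$. Hence $v\le u$ and $\lambda\ge0$. Also, $f(x)-\lambda x=x(1+\ln(v/x))\le v$ for all $x\ge0$.

Suppose that $x\ge y\ge1/B'$, and put $\delta=y-1/B'$. Concavity gives $f(x)-f(y)\le f(x-\delta)-v$. Since $\lambda x\ge\lambda(x-\delta)$, we obtain

$$f(x)-f(y)\le u-v\qquad\text{and}\qquad f(x)-\lambda x-f(y)\le0.\tag{2}$$

**The potential.** Choose a constant $z_0\ge B$ such that $z/B-2\ge z/B'$ for all $z\ge z_0$. Start with the ranges of $R$ of size at most $z_0$. They cover $[N]$, because they include the piece of every one-point window. Insert the other ranges in nondecreasing order of size.

At any time, list the inclusion-maximal ranges inserted so far as $I_i=(a_i,b_i]$ for $1\le i\le p$, with both endpoints strictly increasing in $i$. Call this list the *chain*. Its *overlaps* are the possibly empty sets $G_i=(a_{i+1},b_i]$ for $1\le i<p$. Since the chain covers $[N]$, we have $a_{i+1}\le b_i$ and

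$$\sum_i|I_i|-\sum_i|G_i|=N.\tag{3}$$

With $\phi(x)=x\ln x$ and $\phi(0)=0$, define

$$\Phi=\sum_i\phi(|I_i|)-\sum_i\phi(|G_i|)+\lambda\sum_i|I_i|.$$

Initially $\Phi\le N(\phi(z_0)+\lambda z_0)=O(N)$. At the end the chain consists of $[N]$ alone, so $\Phi\ge N\ln N$. It remains to show that inserting a range $J=(a,b]$ of size $z$ increases $\Phi$ by at most $\kappa(B')z$. We may assume that no chain member contains $J$, since otherwise nothing changes.

**Overlaps are large.** Just before the insertion, the window $(a_{i+1}-1,b_i+1]$ lies in no chain member, and hence in no inserted range. Its piece therefore has size at least $z$. This gives $B(|G_i|+2)\ge z$, and so $|G_i|\ge z/B'$ for every $i$.

**One insertion.** Let $s$ be the number of indices with $a_i<a$. Let $t$ be the first index with $b_t>b$, or $p+1$ if there is none. Then $s<t$, since otherwise $J\subseteq I_t$. The insertion has the following effects:

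- The ranges $I_i$ with $s<i<t$ are replaced by $J$.
- The overlaps $G_i$ with $\max\{s,1\}\le i\le\min\{t-1,p-1\}$ are removed.
- The overlap $(a,b_s]$ is created if $s\ge1$, and the overlap $(a_t,b]$ is created if $t\le p$.

Let $X$, $Y$ and $Z$ be the multisets of sizes, divided by $z$, of the removed ranges, the removed overlaps and the new overlaps, respectively. By (3), $\sum X+\sum Z-\sum Y=1$. Using $\phi(zx)=z\phi(x)+xz\ln z$ and $-\phi(x)=f(x)-(1+\ln u)x$, we get

$$\frac{\Delta\Phi}z=\sum_{x\in X}\big(f(x)-\lambda x\big)+\sum_{x\in Z}f(x)-\sum_{y\in Y}f(y)-1-\ln v.$$

Pair each removed overlap $G_i$ with $i>s$ with the removed range $I_i\supseteq G_i$. By (2), each such pair contributes at most $0$.

If $s\ge1$, then $b_s<b$, so $s<p$ and $a\le a_{s+1}$. In this case, pair $G_s$ with the new overlap $(a,b_s]\supseteq G_s$. By (2), this pair contributes at most $u-v$, which is nonnegative.

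Exactly one term is left unpaired. It belongs to $(a_t,b]$ if $t\le p$, and to $I_p$ otherwise. It contributes at most $u$. Therefore

$$\Delta\Phi/z\le2u-v-1-\ln v=\kappa(B'),$$

where the equality is (1). ∎

### A.2 Proof of Lemma 5.3

In both constructions, the windows of constant size cost $O(N)$ for fixed $B$.

**Layered ranges.** Put $d=\lfloor By\rfloor-\lceil ry\rceil$. A window $(a,b]$ with size in $[y,ry)$ lies in the indexed range with left endpoint $d\lfloor a/d\rfloor$. That range has size at most $By$, as required. The layer costs at most

$$(N/d+1)By=\frac N{1-r/B}+O(N/y+y).$$

There are at most $1+\ln N/\ln r$ layers, and the error terms sum to $O(N)$. Choosing the best $r$ gives $c^+(B)\le1/\mu(B)$.

**Staggered ranges.** Round a window $W$ with size in $[y,(1+\eta)y)$ outward to $(ih,jh]$. One of the pairs $(i,j)$, $(i-1,j)$ and $(i,j+1)$ has sum divisible by $3$. The corresponding range contains $W$ and has size at most $|W|+3h\le(1+\varepsilon)|W|$. This range is indexed.

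We have $y/h=(3/\varepsilon)(1+O(\varepsilon))$. The difference $D=j-i$ takes at most $\eta y/h+4=(3\eta/\varepsilon)(1+O(\eta))$ values. For each value, a given point lies in at most $D/3+1=(1+O(\eta))/\varepsilon$ indexed ranges. One layer therefore costs at most $(3+O(\eta))\eta N/\varepsilon^2$. There are at most $1+(1+O(\eta))\ln N/\eta$ layers, which gives the claim. ∎

### A.3 Proof of Theorem 5.1

We first show that $\kappa\le\frac43\mu$. For $r=e^t\ge1$, we claim that

$$(r+1)\ln\frac{r+1}2\ge r^{3/4}\ln r.$$

Both sides vanish at $r=1$. The derivative of the left side in $r$ is $1+\ln\frac{r+1}2\ge1+t/2$. The derivative of the right side is

$$e^{-t/4}(1+3t/4)\le\frac{1+3t/4}{1+t/4}\le1+t/2.$$

This proves the claim. The expression defining $\kappa(B)$ is thus at most $\frac43(1-r^{3/4}/B)\ln r^{3/4}\le\frac43\mu(B)$. With Lemmas 5.2 and 5.3, this gives the chain of inequalities.

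For $B=1+\varepsilon$, equation (1) gives $r=1+x$ with $x=2\varepsilon/3+O(\varepsilon^2)$. Expanding the definition of $\kappa$ gives

$$\kappa=\varepsilon x-3x^2/4+O(\varepsilon^3)=\varepsilon^2/3+O(\varepsilon^3),$$

which matches the staggered construction.

As $B\to\infty$, equation (1) gives $r=(1+o(1))B/\ln B$, and hence $\kappa(B)=\ln B-\ln\ln B-1+o(1)$. Taking $r=B/\ln B$ shows that $\mu(B)\ge\ln B-\ln\ln B-1+o(1)$. ∎

### A.4 Proof of Lemma 5.5

**Part (a): correctness.** We claim that a range $(a,b]$ with endpoints divisible by $2^x$ and size at most $2^{x+jw/2}$ is a disjoint union of at most $j$ members of

$$F_x,\ F_{x+w},\ \dots,\ F_{x+\lfloor(j-1)/2\rfloor w}.$$

For $j=1$, this holds by definition.

For $j=2$, take the largest $h\in[x,x+w]$ such that the closed interval $[a,b]$ contains a multiple $c$ of $2^h$. Then $c-a\le2^h$ and $b-c\le2^h$. If $h=x+w$, this follows from the size bound. Otherwise $c\pm2^h$ are multiples of $2^{h+1}$, so they lie outside $[a,b]$. Splitting at $c$ therefore gives a suffix and a prefix of aligned blocks.

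For $j\ge3$, use the case $j=2$ if the size is at most $2^{x+w}$. Otherwise, remove the parts before the first and after the last multiple of $2^{x+w}$ in $[a,b]$. These are a suffix and a prefix in $F_x$. Apply the claim for $(x+w,j-2)$ to what remains.

Now consider a window of size $m$. Let $y$ be the largest element of $\Lambda$ with $2^y\le\max\{1,\varepsilon m/2\}$, and note that $y\le T$. Rounding outward to multiples of $2^y$ adds at most $2(2^y-1)\le\varepsilon m$ points. Consecutive elements of $\Lambda$ differ by at most $k$, so $\varepsilon m/2<2^{y+k}$. The rounded window thus has size at most

$$2m<2^{y+k+2+L}\le2^{y+kw/2}.$$

By the claim, it splits into at most $k$ indexed ranges.

**Part (a): cost.** A point lies in at most $2^w+\sum_{h=x}^{x+w}2\cdot2^{h-x}\le5\cdot2^w$ members of $F_x$. Each level therefore costs $O(N\varepsilon^{-2/k})$, and it remains to count the levels.

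Consecutive elements of $\Lambda$ differ by exactly $k$ unless the larger is a multiple of $w$. Hence

$$|\Lambda\cap[0,X]|\le1+X/k+X/w\le1+X/k+kX/L.$$

Since $kw/2\le5L$ and $T+L=\log N$, all levels lie in $\Lambda\cap[0,5\log N]$. Their number is thus $O((\log N)/k+k\log N/L)$.

Their number is also at most $k|\Lambda\cap[0,T]|\le k+T+k^2T/L$. When $T\le(\log N)/k$, this is at most $T+2k\log N/L$. The two bounds together prove part (a).

**Part (b).** Put $\varepsilon'=\min\{\varepsilon,1/2\}=2^{-L}$ and $K=\max\{B,k/L\}$. Then $\log(2Bk/L)=\Theta(\log2K)$.

If $K<20$, part (a) with parameters $\lfloor L\rfloor$ and $\varepsilon'$ gives cost $O(N\log N)$.

If $K=B\ge20$, we use the construction of Engels et al. with $\gamma=\lfloor B/2\rfloor$. For each $y=\gamma^j$ with $0\le j\le\lceil\log_\gamma N\rceil$, index all ranges $(iy,(i+2)y]$. A window of size $m$ uses the least $y\ge m$, and lies in a range of size at most $2\gamma m\le Bm$. The cost is $O(N(1+\log_\gamma N))$.

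If $K=k/L\ge20$, put $\beta=\lfloor k/(10L)\rfloor\ge2$. Index all aligned blocks of size $\beta^j$ for $0\le j\le\lceil\log_\beta N\rceil$, at cost $O(N(1+\log_\beta N))$. Given a window of size $m$, let $z$ be the largest power of $\beta$ with $z\le\max\{1,\varepsilon'm/2\}$. Round outward to multiples of $z$. This adds at most $\varepsilon'm$ points, and the result has size less than $2^{L+2}\beta z\le\beta^{L+3}z$. Its maximal aligned blocks have at most $L+4\le5L$ different sizes, with fewer than $2\beta$ blocks of each size. This gives at most $10\beta L\le k$ pieces. ∎

### A.5 Proof of Lemma 5.6

Let $m\le N$ be a power of $Q=\lceil4kB\rceil$. The pieces of a window of size $m$ have size at most $Bm$ and cover at least $m/2$ of its points. Pieces of size at most $m/(4k)$ cover at most $m/4$ points in total.

Apply this to $\lfloor N/m\rfloor$ disjoint windows. The members of $R$ with size in $(m/(4k),Bm]$ must then have total size at least $N/8$. These size intervals are disjoint for the $1+\lfloor\log_QN\rfloor$ choices of $m$. ∎

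### A.6 Proof of Lemma 5.7

We use the skew form of Bollobás's inequality.

**Fact (Frankl, 1982; Kalai, 1984).** *Let $(D_i,A_i)$, for $1\le i\le q$, be pairs of finite sets with $|D_i|\le s$ and $|A_i|\le k$. If $D_i\cap A_i=\emptyset$ for all $i$, and $D_i\cap A_j\ne\emptyset$ for all $i<j$, then $q\le\binom{s+k}k$.*

Fix an integer $m$ with $1/\varepsilon\le m\le N$. Let $R_m$ consist of the members of $R$ with size in $(\varepsilon m/k,2m]$. Consider any block of $m$ consecutive points, and let $d$ be the average number of members of $R_m$ that contain a point of the block. We will show that $4d\ge s$.

**Sampling.** Call a point of the block *light* if it lies in at most $2d$ members of $R_m$. At least $m/2$ points are light. Put $g=\lceil4\varepsilon m\rceil\le5\varepsilon m$ and $n=\lfloor m/(4g)\rfloor$, so that $n-1\ge1/(40\varepsilon)$. Divide the first $2ng$ light points, in order, into groups $C_0,\dots,C_{2n-1}$ of size $g$. Choose a uniformly random representative $x_i$ from each group $C_i$.

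For $0<i<n\le j<2n-1$, let $W_{ij}$ be the window from the first point of $C_i$ to the last point of $C_j$. For such a window $W$, let $A_W$ be the set of its pieces that belong to $R_m$. No piece is larger than $2m$, and the omitted pieces have total size at most $\varepsilon m$. The union of $A_W$ therefore differs from $W$ in at most $2\varepsilon m$ points.

Call $W$ *good* if none of these points is a representative. Each point is a representative with probability at most $1/g$, so $W$ is good with probability at least $1/2$. Fix the representatives so that at least $(n-1)^2/2\ge(60\varepsilon)^{-2}$ windows are good.

**Set pairs.** For a good window $W=W_{ij}$, let $D_W$ consist of the members of $R_m$ that contain $x_{i-1}$ or $x_{j+1}$. Then $|D_W|\le4d$ and $D_W\cap A_W=\emptyset$.

Order the good windows by nondecreasing $j-i$. If $W'=W_{i'j'}$ comes after $W$, then $i'<i$ or $j'>j$. Since $i'<n\le j'$, the window $W'$ contains $x_{i-1}$ or $x_{j+1}$. Since $W'$ is good, $D_W\cap A_{W'}\ne\emptyset$. The Fact now gives $\binom{\lfloor4d\rfloor+k}k\ge(60\varepsilon)^{-2}$, so $4d\ge s$.

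**Summing.** Taking $\lfloor N/m\rfloor$ disjoint blocks gives $\mathsf{cost}(R_m)\ge sN/8$. Put $Q=\lceil2k/\varepsilon\rceil$. The families $R_m$ for $m=\lceil1/\varepsilon\rceil Q^j$, $j\ge0$, are disjoint. Let $J\ge1$ be the number of these $m$ that are at most $N$. Then $N<Q^{J+1}\le Q^{2J}$, so $J\ge\log N/(2\log Q)$. ∎

### A.7 Proof of Lemma 5.8

Put $\theta=(48(k+1)\varepsilon)^{1/k}$. Since $L/k\ge16$,

$$\theta\le96\,\varepsilon^{1/k}\le2^{-L/(2k)}\le1/2.$$

Fix a power of two $m$ with $1/\varepsilon\le m\le N/4$. There are at least $T/2$ such powers. Define

$$t_i=t_i(m)=m\theta^i/16\quad(i\ge0),\qquad E=\lceil2\varepsilon m\rceil\le3\varepsilon m.$$

Then $t_k=3(k+1)\varepsilon m\ge(k+1)E$. Let $n_i$ be the number of members of $R$ of size at least $t_i$. Our main step is to prove that

$$\sum_{i=0}^kt_in_i\ge\frac N{30\theta^2}.\tag{4}$$

**Closeness.** Consider a window $W=\{a,\dots,b\}$ with $m<|W|\le2m$, and a set $S$ with $|S|>E$. Say that $S$ is *left $w$-close* to $W$ if its $(E+1)$-th smallest element lies among the first $w$ points of $W$. Define *right $w$-close* symmetrically, using the $(E+1)$-th largest element.

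A piece of $W$ has at most $E$ points outside $W$. Hence, if it contains more than $E$ of the first $w$ points of $W$, it is left $w$-close. The same holds on the right.

**Every window has a close piece.** List the sizes of the pieces of $W$ as $z_1\ge z_2\ge\cdots$, padded with zeros. Let $p$ be the largest integer in $[1,k]$ such that $k-p$ is odd and $z_p\ge t_{p-1}$.

If there is no such integer, then $k$ is odd. Indeed, for even $k$ we would have $z_i<t_{i-1}$ for all odd $i$, and then

$$\sum_iz_i\le2(t_0+t_2+\cdots)\le3t_0<m/2,$$

which is impossible in a loose cover. In this case we put $p=0$.

In all cases $p\le k-1$, and $z_i<t_{i-1}$ for $i=p+2,p+4,\dots$. With $t=t_{p+1}\ge(k+1)E$, it follows that

$$\sum_{i\ge p+2}z_i\le2(t_{p+1}+t_{p+3}+\cdots)\le3t.$$

Put $w_p=\lceil5t\rceil\le6t\le m$. Suppose that none of the $p$ largest pieces is left or right $w_p$-close. Among the first $w_p$ points of $W$:

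- at most $E$ are uncovered;
- at most $pE$ lie in the $p$ largest pieces;
- at most $3t$ lie in the pieces numbered $p+2$ or higher.

Piece $p+1$ therefore contains at least $2t-(p+1)E\ge t+E$ of these points. The same argument applies to the last $w_p$ points. So this piece has size at least $t_{p+1}$ and is close on both sides. If $p=0$, its size is moreover at least $m/2-3t_1\ge t_0$.

We conclude that, for every $W$, one of the following events holds.

1. For some $1\le p\le k-1$, a set of size at least $t_{p-1}$ is left or right $w_p$-close.
2. For some $1\le p\le k-1$, a set of size at least $t_{p+1}$ is both left and right $w_p$-close.
3. A set of size at least $t_0$ is both left and right $w_0$-close.

**A random window.** Choose $a$ uniformly from $\{1,\dots,N-2m\}$, and independently choose $|W|$ uniformly from $\{m+1,\dots,2m\}$. Each endpoint takes any given value with probability at most $2/N$. The pair of endpoints takes any given value with probability at most $2/(Nm)$.

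For a fixed $p\ge1$, the first event has probability at most

$$n_{p-1}\cdot\frac{4w_p}N\le\frac{24\,\theta^2\,t_{p-1}n_{p-1}}N.$$

For a fixed $p\ge1$, we have $t_{p+1}\le m\theta^2/16$, so the second event has probability at most

$$n_{p+1}\cdot\frac{2w_p^2}{Nm}\le\frac{4.5\,\theta^2\,t_{p+1}n_{p+1}}N.$$

The third event has probability at most

$$n_0\cdot\frac{72\,t_1^2}{Nm}=\frac{4.5\,\theta^2\,t_0n_0}N.$$

These probabilities sum to at least $1$, which proves (4).

**Summing over scales.** Summing (4) over $m$ gives

$$\frac{NT}{60\theta^2}\le\sum_{S\in R}\sigma(S),\qquad\text{where}\quad\sigma(S)=\sum_{i=0}^k\ \sum_{m:\,t_i(m)\le|S|}t_i(m).$$

For each $i$, the inner sum is geometric with ratio $2$, so it is at most $2|S|$. Hence $\sigma(S)\le2(k+1)|S|$.

For a second bound, let $m_-$ and $m_+$ be the smallest and largest scales, so that $m_+/m_-\le2^T$. Indices $i$ with $t_i(m_-)>|S|$ contribute nothing. Indices with $t_i(m_+)\le|S|$ contribute at most $2t_i(m_+)$ each, and hence at most $4|S|$ in total. At most $1+T/\log(1/\theta)\le1+2kT/L$ indices remain. Hence $\sigma(S)\le(6+4kT/L)|S|$.

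Combining the two bounds on $\sigma(S)$ gives

$$\mathsf{cost}(R)=\Omega\Big(N\theta^{-2}\max\big\{T/k,\ \min\{T,L/k\}\big\}\Big).$$

Since $T+L=\log N$, the maximum is at least $\frac12\min\{T,(\log N)/k\}$. Finally, $\theta^{-2}\ge\varepsilon^{-2/k}/96^2$. ∎

### A.8 Proof of Theorem 5.4

Lemma 5.5 gives the upper bounds, so we turn to the lower bounds.

If $L\le24$, Lemma 5.6 proves both parts. In part (a) the claimed bound is then $\Theta(N\log N)$, and in part (b) we have $\log(2Bk/L)=\Theta(\log2Bk)$.

Assume from now on that $L>24$. The integer $s$ of Lemma 5.7 satisfies

$$\binom{s+k}k\ge(60\varepsilon)^{-2}\ge2^{3L/2}.$$

**Part (a).** From $2^{s+k}\ge2^{3L/2}$ and $k\le L$, we get $s\ge k/2$. Hence

$$(3es/k)^k\ge\binom{s+k}k\ge(60\varepsilon)^{-2},$$

and so $s=\Omega(k\varepsilon^{-2/k})$. Since $\log(2k/\varepsilon)=O(L)$, Lemma 5.7 gives the term $N\varepsilon^{-2/k}\,k\log N/L$.

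If $k>L/16$ or $T<8$, this term dominates the other one up to a constant factor. Otherwise, Lemma 5.8 gives the other term.

**Part (b).** Lemma 5.6 always gives the term $N$. If $k>1/\varepsilon$, then $L\le\log k$, so $\log(2Bk/L)=\Theta(\log2Bk)$ and Lemma 5.6 gives the whole bound.

Suppose that $L\le k\le1/\varepsilon$. Then $B\le2$ and $\log(2k/\varepsilon)=O(L)$. By Lemma 5.7, it suffices to show that $s=\Omega(L/\log(2k/L))$. This is immediate if $s\ge L$. Otherwise $1\le s<k$, and

$$(2ek/s)^s\ge\binom{s+k}s\ge2^L.$$

With $y=L/s$, this says that $y\le\log(2k/L)+\log(ey)$. Hence $y=O(\log(2k/L))$, as required. ∎
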